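\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmi}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Si}{\Sigma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Random sections of minimal varieties]{Random linear sections of minimal varieties and the square root law for real square matrices of every rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M=-M$ be a closed minimal submanifold of $S^{N-1}$, of dimension $d\ge1$ and codimension $c\ge1$. Let $Z$ be the number of antipodal pairs in which $M$ meets a uniformly random linear space of dimension $c+1$. The integral geometry formula gives $\EE Z=|M|/|S^d|$. We prove that
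$$\EE Z^2\le C\sqrt{\min(c,d)}\,(\EE Z)^2$$
with an absolute constant $C$, and we give criteria for $Z$ to concentrate. Semialgebraic singularities of codimension at least two are allowed.

For the set of real $n\times n$ matrices of norm one and corank $\mu$ we prove that $Z/\EE Z\to1$ in $L^2$ as $n\to\infty$, uniformly in $1\le\mu<n$. Thus, in every rank, a typical real section has at least $(1-o(1))\sqrt{\deg}$ real points. It follows that for $1\le k<n/2$ the exact threshold for recovering all real matrices of rank at most $k$ from Gaussian measurements is $4k(n-k)$. We also prove concentration for real symmetric matrices with an eigenvalue of multiplicity $\mu$, provided $\mu\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

The volume of a real projective variety determines the \emph{average} number of points in a linear section of complementary dimension. It does not say whether a \emph{typical} section has any real point at all, since a large average may be produced by rare sections. We study this question for the sets of singular matrices whose volumes were computed by Lerario \cite{Ler}. The main tool is the fact that these sets are minimal submanifolds of the sphere.

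Throughout, $|X|$ is the intrinsic volume of $X$. Constants $C$ are absolute, except in Section \ref{sec:fixed}, and may change from line to line.

\subsection{The average case}
For $1\le\mu<n$ put $r=n-\mu$ and
$$\Si^\mu=\{Q\in\mathcal M(n,\RR)\,:\,\|Q\|=1,\ \dim\ker Q=\mu\},$$
where $\|\cdot\|$ is the Frobenius norm. This set has codimension $\mu^2$ in the sphere. Let $W\subset\mathcal M(n,\RR)$ be a uniformly random subspace of dimension $\mu^2+1$, and set $Z_{n,\mu}=\frac12\#(W\cap\Si^\mu)$. Then\footnote{See \cite{Ler}, and also \cite{Bel}; for $\mu=1$ see \cite{EKS}. The formula printed in \cite{Ler} has to be multiplied by $\mu^2$, because the tube computation there omits the factor $1/c$ in the volume $|S^{c-1}|\e^c/c$ of a ball. We derive \eqref{mean} and \eqref{sqrt} in Section \ref{sec:RMT}.}
\begin{equation}\label{mean}
\EE Z_{n,\mu}=\frac{|\Si^\mu|}{|S^{n^2-\mu^2-1}|}=\prod_{j=1}^{r}v_j,\qquad v_j=\frac{\Gamma(\frac j2)\Gamma(\frac j2+\mu)}{\Gamma(\frac{j+\mu}2)^2}.
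\end{equation}
It was observed in \cite{Ler} that, for fixed $\mu$, this quantity grows like the square root of the degree $\deg_{n,\mu}$ of the complex variety. In fact, for all $n$ and $\mu$,
\begin{equation}\label{sqrt}
\sqrt{\deg_{n,\mu}}\le\EE Z_{n,\mu}\le 2^{\mu/2}\sqrt{\deg_{n,\mu}}.
\end{equation}
When $\mu/n$ stays away from $0$ and $1$, these numbers are $e^{\Theta(n^2)}$.

An odd degree forces a real point in every section. When the degree is even, there can be open sets of sections without real points \cite{FK,Xu}.

\subsection{The typical case}
Our main result is that the average is typical, with no restriction on the rank.

\begin{thmi}[The case of $n\times n$ real matrices]
We have
$$\lim_{n\to\infty}\ \max_{1\le\mu<n}\ \frac{\Var Z_{n,\mu}}{(\EE Z_{n,\mu})^2}=0.$$
Moreover, for all $1\le\mu<n$,
\begin{equation}\label{rate}
\frac{\Var Z_{n,\mu}}{(\EE Z_{n,\mu})^2}\le\frac{C\log^2(2\mu)}{\sqrt{\mu\min(\mu,n-\mu)}}.
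\end{equation}
\end{thmi}

A random space of dimension $\mu^2$ almost surely contains no nonzero matrix of corank at least $\mu$. By the theorem, one more dimension produces at least $(1-o(1))\sqrt{\deg_{n,\mu}}$ real lines of such matrices, with probability tending to one.

\begin{example}[Recovery of low rank matrices]
Let $1\le k<n/2$. A linear map $\mathcal M(n,\RR)\to\RR^m$ is injective on matrices of rank at most $k$ exactly when its kernel contains no nonzero matrix of rank at most $2k$. Eldar, Needell and Plan \cite{ENP} proved that a map with independent standard Gaussian entries is almost surely injective in this sense if $m\ge4k(n-k)$. They conjectured that no smaller $m$ suffices. Xu \cite{Xu} proved this over $\mathbb C$ and found a real counterexample.

For $m=4k(n-k)-1$ the kernel is a uniformly random space of dimension $(n-2k)^2+1$. Hence a real Gaussian map fails to be injective with probability tending to one as $n\to\infty$, uniformly in $k$.
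\end{example}

\begin{example}[The real rank of a random tensor]
Let $\ell=(n-1)^2+1$. The $\ell$ slices of a standard Gaussian tensor of format $n\times n\times\ell$ span a random space $W$. The tensor has real rank $\ell$ exactly when $W$ is spanned by real matrices of rank one; see \cite{BER} for this problem. By the general position theorem \cite[Ch.~III]{ACGH}, almost surely any $\ell$ of the complex rank one points of the section are linearly independent. Since $\EE Z_{n,n-1}$ grows exponentially, the real rank equals $\ell$ with probability $1-O(n^{-1/2}\log^2n)$.
\end{example}

For symmetric matrices our method applies to multiple eigenvalues. The volume for $\mu=2$ was computed in \cite{BKL}.

\begin{thmi}[The case of $n\times n$ real symmetric matrices]
Let $2\le\mu<n$, and let $W\subset\mathrm{Sym}(n,\RR)$ be a uniformly random space of dimension $\mu(\mu+1)/2$. The number of lines in $W$ spanned by a matrix with an eigenvalue of multiplicity $\mu$ satisfies the bound \eqref{rate}. In particular it concentrates as $\mu\to\infty$, uniformly in $n>\mu$.
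\end{thmi}

The sets of symmetric matrices of given \emph{corank}, also studied in \cite{Ler}, are in general not minimal. We prove nothing about them.

\subsection{Minimal varieties}
By a \emph{minimal variety} we mean a nonempty smooth embedded submanifold $M=-M$ of $S^{N-1}$, without boundary, of dimension $d\ge1$ and codimension $c\ge1$, with zero mean curvature. We require that $M$ be either compact, or semialgebraic with $\overline M\setminus M$ of codimension at least two in $\overline M$. We set $Z=\frac12\#(M\cap W)$, where $W\subset\RR^N$ is a uniformly random space of dimension $c+1$.

\begin{thmi}[Minimal varieties]
Every minimal variety satisfies
$$\EE Z^2\le C\sqrt{\min(c,d)}\,(\EE Z)^2.$$
In particular $W$ meets $M$ with probability at least $C^{-1}\min(c,d)^{-1/2}$. If $M$ is invariant under a subgroup of $O(N)$ acting irreducibly on $\RR^N$, then
$$\frac{\Var Z}{(\EE Z)^2}\le\frac{4(d+1)^{3/2}}{N}.$$
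\end{thmi}

No bound on the curvature or on the degree of $M$ is required.

\begin{example}[Real sections of Grassmannians]
The unit decomposable vectors in $\Lambda^k\RR^n$, $2\le k\le n-2$, form a minimal variety, because the stabilizer in $O(n)$ of a point fixes no nonzero normal vector. The relative variance of $Z$ is therefore at most $4(k(n-k)+1)^{3/2}/\binom nk$. This tends to zero uniformly in $k$.
\end{example}

For $\Si^\mu$ the last inequality of the theorem is useful only when $r=o(n^{1/3})$. Larger ranks require a finer criterion, Theorem \ref{criterion}. It reduces the concentration of $Z$ to that of one geometric quantity, the distance between the tangent spaces at two random points.

\subsection{Earlier work}
For $\mu=1$ the variance is known from the Pfaffian structure found by Forrester and Mays \cite{FM}. For Kostlan systems in a growing number of variables, concentration was proved by Wschebor \cite{Wsc} and Subag \cite{Sub}. Like them, we start from the Kac--Rice formula for the second moment. In their setting the integrand depends on a single angle. Here it depends on the relative position of two tangent spaces, and the variety is singular and not homogeneous. We use minimality to control the integral.

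The minimality of our two families of matrices is known \cite{BCH,Koz}. Lemma \ref{mono} is a version for moments of the classical monotonicity formula \cite{Sim}, in the spirit of \cite{CLY}. Identity \eqref{huisken} is its Gaussian version; compare \cite{Hui}.

\subsection{Structure of the paper}
Section \ref{sec:second} expresses the second moment as an integral over pairs of points. Section \ref{sec:min} contains the general results, Theorems \ref{universal} and \ref{criterion}. In Section \ref{sec:RMT} we prove \eqref{rate} for both families (Theorem \ref{growing}). Section \ref{sec:fixed} treats bounded corank (Theorem \ref{fixed}) and completes the proof of the uniform limit.

\section{The Integral Geometry Formula and the second moment}\label{sec:second}

Let $M$ be a minimal variety and put $D=d+1$, so that $N=D+c$. For $x\in M$ let $T_x$ and $N_x$ be the tangent and normal spaces of $M$ in the sphere. Let $P_x$ be the orthogonal projection of $\RR^N$ onto $N_x$. For $x,y\in M$ define
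$$\rho=\langle x,y\rangle,\qquad h=\|P_xy\|,\qquad h'=\|P_yx\|,\qquad t=c-\tr(P_xP_y).$$
Then $t=\frac12\|P_x-P_y\|^2$ and $0\le t\le\min(c,D)$. We write $\bE$ for the average over independent uniform points $x,y\in M$.

For $\gamma\in[0,1]^d$ let $A,B$ be jointly Gaussian $d\times d$ matrices with standard entries. Assume that the pairs $(A_{ki},B_{ki})$ are independent, with correlation $\sqrt{\gamma_i}$. Set
$$\Phi_d(\gamma)=\frac{\EE|\det A\det B|}{(\EE|\det A|)^2}.$$

\begin{lemma}\label{two}
We have $\EE Z=|M|/|S^d|$ and
$$\frac{\EE Z(Z-1)}{(\EE Z)^2}=\bE\left[(1-\rho^2)^{-\frac{D+1}2}\,hh'\,\Phi\right].$$
Here $\Phi=\Phi_d(\gamma)$ for some $\gamma=\gamma(x,y)$ satisfying $\sum_i(1-\gamma_i)\ge t-1$.
\end{lemma}

\begin{proof}
Write $W=\ker G$, where $G:\RR^N\to\RR^d$ is standard Gaussian, and apply the Kac--Rice formulas \cite[Ch.~6]{AW} to $G|_M$. The first gives $2\EE Z=|M|(2\pi)^{-d/2}\EE|\det A|$. Comparison with a great sphere gives the mean.

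For $y\neq\pm x$ the density of $(Gx,Gy)$ at zero is $(2\pi)^{-d}(1-\rho^2)^{-d/2}$. Conditioning on $Gx=Gy=0$ replaces $G$ by $G\Pi$, where $\Pi$ projects onto $\{x,y\}^\perp$. The Jacobians of $\Pi$ on $T_x$ and $T_y$ are $h/\sqrt{1-\rho^2}$ and $h'/\sqrt{1-\rho^2}$. This gives the formula, with $\gamma_i$ the squared cosines of the principal angles between $\Pi T_x$ and $\Pi T_y$. If $hh'=0$ we take $\gamma=0$.

If $hh'\ne0$, the orthogonal complements of these two spaces in $\{x,y\}^\perp$ are $N_x\cap y^\perp$ and $N_y\cap x^\perp$. Denoting their projections by $P'_x\le P_x$ and $P'_y\le P_y$, we get
$$\sum_i(1-\gamma_i)=c-1-\tr(P'_xP'_y)\ge t-1.\qedhere$$
\end{proof}

Let $\chi_i$ be the norm of a standard Gaussian vector in $\RR^i$, and set $\omega_k=\prod_{i\le k}i/(\EE\chi_i)^2$. Then
$$\frac1{\omega_k}=\frac{\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac k2+1)}=\frac2\pi\int_0^{\pi/2}\cos^k\theta\,d\theta,\qquad 1\le\omega_k\le\sqrt{\frac{\pi(k+1)}2}.$$

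\begin{lemma}\label{det}
Let $T$ be a sum of independent Bernoulli variables with means $1-\gamma_i$. Then $\Phi_d(\gamma)\le\EE[\omega_d/\omega_T]$. Consequently, in Lemma \ref{two},
$$\Phi\le\omega_d,\qquad \Phi\le1+\omega_d\frac{D-t}{d},\qquad \Phi\le\sqrt{\frac Dt}\left(1+\frac Ct\right)\ \text{ if }t\ge2.$$
\end{lemma}

\begin{proof}
The function $|\det|$ is even in each column. Its Hermite expansion therefore shows that $\Phi_d$ is a power series in $\gamma_1,\dots,\gamma_d$ with nonnegative coefficients. Hence $\Phi_d(\gamma)\le\EE\Phi_d(\xi)$, where the $\xi_i$ are independent Bernoulli variables with means $\gamma_i$.

Suppose that $\xi$ has $T$ zero entries. Then $A$ and $B$ have $d-T$ common columns, and their other columns are independent. Gram--Schmidt orthogonalization, starting with the common columns, gives $\Phi_d(\xi)=\omega_d/\omega_T$. This proves the first assertion and the bound $\Phi\le\omega_d$.

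The function $k\mapsto1/\omega_k$ is convex, so $\omega_d/\omega_T\le1+\omega_d(d-T)/d$. Since $\EE T\ge t-1$, the second bound follows. Finally, for $t\ge2$, Laplace's method gives
$$\EE\frac1{\omega_T}\le\frac2\pi\int_0^{\pi/2}e^{-(t-1)(1-\cos\theta)}d\theta\le\sqrt{\frac2{\pi t}}\left(1+\frac Ct\right).\qedhere$$
\end{proof}

\section{Minimal varieties and monotonicity}\label{sec:min}

Minimality enters through the first variation formula: for every smooth vector field $V$ on $\RR^N$,
\begin{equation}\label{stat}
\int_M\operatorname{div}_{T_y}V\,dy=d\int_M\langle V(y),y\rangle\,dy.
\end{equation}
For compact $M$ this is the divergence theorem. In the semialgebraic case, the part of $M$ within distance $\e$ of $\overline M\setminus M$ has volume $O(\e^2)$. We can therefore insert a cutoff with gradient $O(1/\e)$ and let $\e\to0$.

Define
$$m_j=\bE\rho^{2j},\qquad u_j=\bE\rho^{2j}h^2,\qquad q_j=\frac{u_j}{m_j},\qquad s_j=\prod_{i=0}^{j-1}\frac{2i+1}{D+2i},\qquad \Theta_j=\frac{m_j}{s_j}.$$
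Exchanging $x$ and $y$ exchanges $h$ and $h'$. In particular $\bE\rho^{2j}hh'\le u_j$.

\begin{lemma}\label{mono}
For every unit vector $x\in\RR^N$, the average of $\langle x,y\rangle^{2j}$ over $y\in M$ is at most $s_j$. Moreover $\Theta_0=1$ and
$$\Theta_{j+1}=(1-q_j)\Theta_j,\qquad \Theta_\infty:=\lim_j\Theta_j\ge\frac1{\EE Z},\qquad m_j\ge\prod_{i=0}^{j-1}\frac{2i+1}{N+2i}.$$
\end{lemma}

\begin{proof}
Let $x^\top$ be the projection of $x$ onto $T_y$, so that $\|x^\top\|^2=1-\rho^2-\|P_yx\|^2$. Applying \eqref{stat} to $V(y)=\rho^{2j+1}x$ gives
\begin{equation}\label{first}
(2j+1)\int_M\rho^{2j}\|x^\top\|^2dy=d\int_M\rho^{2j+2}dy.
\end{equation}
Equivalently,
$$(D+2j)\int_M\rho^{2j+2}dy=(2j+1)\int_M\rho^{2j}(1-\|P_yx\|^2)dy.$$
The first assertion follows by induction, and the recursion follows by averaging over $x\in M$.

For $x\in M$, Laplace's method at $y=\pm x$ gives $\int_M\rho^{2j}dy\ge(1+o(1))|S^d|s_j$ as $j\to\infty$. By Fatou's lemma, $\Theta_\infty\ge|S^d|/|M|$.

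The last assertion is Sidelnikov's inequality. Indeed $m_j=\|\bE x^{\otimes2j}\|^2$. Averaging this tensor over $O(N)$ does not increase its norm, and it replaces $M$ by $S^{N-1}$.
\end{proof}

Expand $(1-\rho^2)^{-(D+1)/2}=\sum_ja_j\rho^{2j}$ and $(1-z)^{-1/2}=\sum_j\beta_jz^j$. Set
$$b_j=a_js_j=\beta_j\prod_{i=0}^{j-1}\frac{D+1+2i}{D+2i}.$$
We have $b_0=1$ and $b_{j+1}/b_j=\frac{(2j+1)(D+1+2j)}{(2j+2)(D+2j)}\le1$. By Stirling's formula $b_j\to1/\omega_d$. Also
\begin{equation}\label{bj}
b_j\le e^{j/D}\beta_j\le e^{j/D}(j+1)^{-1/2}.
\end{equation}

The next inequality controls all contributions near the diagonal, including those from points near the singular set.

\begin{prop}\label{master}
For every integer $J\ge0$,
$$\frac{\EE Z^2}{(\EE Z)^2}\le\sum_{j<J}a_j\,\bE[\rho^{2j}hh'\Phi]+\omega_db_J\Theta_J.$$
\end{prop}

\begin{proof}
Expand the integrand in Lemma \ref{two}. By Lemma \ref{mono},
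\begin{equation}\label{tel}
a_ju_j=b_jq_j\Theta_j=b_j(\Theta_j-\Theta_{j+1}).
\end{equation}
Since $\Phi\le\omega_d$, the terms with $j\ge J$ sum to at most $\omega_db_J(\Theta_J-\Theta_\infty)$. The remaining term $1/\EE Z$ is at most $\Theta_\infty\le\omega_db_J\Theta_\infty$.
\end{proof}

Let $\bP_j$ be the probability measure on $M\times M$ with density $\rho^{2j}/m_j$ with respect to the uniform one. Let $\tau_j$ be the mean of $t$ under $\bP_j$. A second variation identity expresses $q_j$ in terms of $\tau_j$.

\begin{lemma}\label{tilt}
We have $q_0=\tau_0/D$. If $J\le D/400$ and $\tau_j\le\tau^*$ for all $j<J$, then for $j<J$
$$q_j\le\frac{2\tau^*}D,\qquad \left|q_j-\frac{\tau_j}D\right|\le20\sqrt{\frac JD}\,\frac{\tau^*}D.$$
\end{lemma}

\begin{proof}
Fix $x\in M$ and apply \eqref{stat} to $V(y)=\rho^{2j}P_xy$. Its divergence along $T_y$ is $\rho^{2j}(t-h^2)+2j\rho^{2j-1}\zeta$, where
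$$\zeta=\langle x^\top,P_xy\rangle=-\rho h^2-\langle P_yx,P_xy\rangle.$$
Averaging over $x$ gives
$$Du_j-\tau_jm_j=2j\,\bE[\rho^{2j-1}\zeta].$$
The case $j=0$ is the first assertion. Let $1\le j<J$.

If $q_{j-1}\ge1/2$, we use $|\zeta|\le\|x^\top\|h$. By Cauchy--Schwarz and \eqref{first},
$$\left|q_j-\frac{\tau_j}D\right|\le\frac{2j}D\sqrt{\frac{d\,q_j}{2j-1}}\le2\sqrt{\frac{2j}Dq_jq_{j-1}}.$$

If $q_{j-1}<1/2$, we use $|\zeta|\le h^2+hh'$. By symmetry and Cauchy--Schwarz, $\bE|\rho^{2j-1}\zeta|\le2\sqrt{u_{j-1}u_j}$. Lemma \ref{mono} gives $m_{j-1}/m_j\le6D/j$, so
$$\left|q_j-\frac{\tau_j}D\right|\le4\sqrt{\frac{6j}Dq_jq_{j-1}}.$$

In both cases the error is at most $10\sqrt{J/D}\,q^*\le q^*/2$, where $q^*=\max_{j<J}q_j$. Hence $q^*\le2\tau^*/D$, and both claims follow.
\end{proof}

\begin{thm}\label{universal}
Every minimal variety satisfies
$$\frac{\EE Z^2}{(\EE Z)^2}\le\min(\omega_d,\,C\sqrt c),\qquad \frac{\Var Z}{(\EE Z)^2}\le4D^{3/2}m_1.$$
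If $M$ is invariant under an irreducible subgroup of $O(N)$, then $m_1=1/N$.
\end{thm}

\begin{proof}
Proposition \ref{master} with $J=0$ gives the bound $\omega_d$.

Next take $J=\lfloor D/(400c)\rfloor$. Since $t\le c$, Lemma \ref{tilt} gives $q_j\le2c/D$ for $j<J$. By \eqref{bj} and \eqref{tel},
$$\frac{\EE Z^2}{(\EE Z)^2}\le\omega_d\Big(\sum_{j<J}b_jq_j+b_J\Big)\le C\sqrt D\left(\frac{c\sqrt J}D+\frac1{\sqrt{J+1}}\right)\le C\sqrt c.$$

Finally take $J=1$. We have $\bE t=Dq_0=D(1-\Theta_1)$, so Lemma \ref{det} gives $\bE[hh'\Phi]\le1+2\omega_d\Theta_1$. Since $b_1\le3/4$ and $\Theta_1=Dm_1$, the relative variance is at most $\frac{11}4\omega_dDm_1\le4D^{3/2}m_1$.

Under an irreducible group the symmetric operator $\bE xx^T$ is scalar. It has trace one, so $m_1=\|\bE xx^T\|^2=1/N$.
\end{proof}

\begin{thm}\label{criterion}
There are absolute constants $\theta_0,C>0$ with the following property. Let $M$ be a minimal variety, let $2\le\tau\le D$ and $\e>0$, and put
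$$\theta=\e+\sqrt{\frac{\log\tau}\tau},\qquad J=\left\lceil\frac{2D\log\tau}\tau\right\rceil.$$
Suppose that $\theta\le\theta_0$ and that
\begin{equation}\label{hyp}
\bP_j\{|t-\tau|>\e\tau\}\le D^{-3}\qquad\text{for all }j<J.
\end{equation}
Then $\Var Z\le C\theta\,(\EE Z)^2$.
\end{thm}

\begin{proof}
Put $\alpha=\tau/D$, and note that $J/D=O(\theta^2)$. As $t\le D$, hypothesis \eqref{hyp} gives $\tau_j=\tau(1+O(\theta))$ for $j<J$. By Lemma \ref{tilt}, $q_j=\alpha(1+O(\theta))$ for these $j$. Hence
$$\Theta_j\le(1-\alpha_-)^j\quad(j\le J),\qquad\text{where }\alpha_-=\alpha(1-C\theta)\ge\alpha/2.$$
We split the bound in Proposition \ref{master} into three parts.

On the event $|t-\tau|\le\e\tau$, Lemma \ref{det} gives $\Phi\le(1+O(\theta))\alpha^{-1/2}$. By \eqref{bj} and \eqref{tel}, this event contributes at most
$$(1+O(\theta))\,\alpha^{-1/2}\cdot\alpha\cdot\sum_{j\ge0}\beta_j(1-\alpha_-)^j=(1+O(\theta))\sqrt{\frac\alpha{\alpha_-}}=1+O(\theta).$$

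Since $a_jm_j=b_j\Theta_j\le1$, the complementary event contributes at most $\omega_dJD^{-3}=O(\theta)$.

The last term satisfies
$$\omega_db_J\Theta_J\le C\sqrt{D/J}\,e^{-\alpha J/2}\le C\tau^{-1/2}=O(\theta).\qedhere$$
\end{proof}

\begin{remark}
Let $W'$ be a uniformly random space of dimension $k>c+1$, and choose $W$ uniformly inside $W'$. Then $\EE[Z\mid W']=|M\cap W'|/|S^{k-c-1}|$. So all our variance bounds also hold for the volumes of sections of higher dimension.
\end{remark}

\section{Random Matrix Theory}\label{sec:RMT}

Throughout this section $r=n-\mu$ and $p=\min(\mu,r)$.

\subsection{Square matrices}
Here $M=\Si^\mu$, $N=n^2$, $c=\mu^2$ and $D=r(2n-r)$. The normal space at $x$ is $\operatorname{Hom}(\ker x,\ker x^T)$. Right multiplication by the reflection in $(\ker x)^\perp$ preserves $M$, fixes $x$, and acts as $-1$ on $N_x$. So the mean curvature vanishes. The set $\overline M\setminus M$ is empty or has codimension $2\mu+1$. Thus $M$ is a minimal variety.

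Let $\cC$ be the cone of matrices of rank $r$. We parametrize $X\in\cC$ by $S=\ker X$ and the restriction $X|_{S^\perp}$. An infinitesimal motion $\eta\in\operatorname{Hom}(S,S^\perp)$ of the kernel changes $X|_S$ by $-X\eta$. Hence the volume element of $\cC$ is
\begin{equation}\label{jac}
dX=\det(X^TX|_{S^\perp})^{\mu/2}\,dS\,d(X|_{S^\perp}).
\end{equation}
The Grassmannian has volume $\pi^{\mu r/2}\prod_{j\le r}\Gamma(\frac j2)/\Gamma(\frac{j+\mu}2)$. Integrating $(2\pi)^{-D/2}e^{-\|X\|^2/2}$ over $\cC$ therefore gives
$$\frac{|M|}{|S^d|}=2^{-\mu r/2}\prod_{j=1}^r\frac{\Gamma(\frac j2)}{\Gamma(\frac{j+\mu}2)}\,\EE\chi_{\mu+j}^\mu=\prod_{j=1}^rv_j,$$
which is \eqref{mean}. The classical formula for the degree and the duplication formula give
$$\deg_{n,\mu}=\prod_{j=1}^r\frac{\Gamma(j)\Gamma(j+2\mu)}{\Gamma(j+\mu)^2}=\prod_{j=1}^rv_jv_{j+1}=\frac{v_{r+1}}{v_1}(\EE Z_{n,\mu})^2.$$
Since $(\log\Gamma)''$ is positive and decreasing, $v_1\ge v_2\ge\dots\ge1$. Also $v_1=2^\mu\int_0^\pi\sin^{2\mu}/\int_0^\pi\sin^\mu\le2^\mu$. This proves \eqref{sqrt}.

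For subspaces $S,S'$ let $\kappa(S,S')$ be the trace of the product of their orthogonal projections. Then
\begin{equation}\label{tsq}
t=\mu^2-\kappa(\ker x,\ker y)\,\kappa(\ker x^T,\ker y^T).
\end{equation}
We set $\tau=\mu^2-\mu^4/n^2$.

\subsection{Symmetric matrices}
Let $2\le\mu<n$. Let $M$ consist of the symmetric matrices of norm one that have one eigenvalue of multiplicity exactly $\mu$, and all other eigenvalues of smaller multiplicity. Denote the corresponding eigenspace of $x$ by $S(x)$. Here
$$N=\tfrac{n(n+1)}2,\qquad c=\tfrac{\mu(\mu+1)}2-1,\qquad D=\tfrac{r(2n-r+1)}2+1.$$
The normal space consists of the traceless symmetric matrices supported on $S(x)$. The group $O(S(x))$ fixes $x$ and no nonzero normal vector, so the mean curvature vanishes. The set $\overline M\setminus M$ has codimension at least $\min(\mu+1,c)\ge2$, and a random $W$ almost surely misses it. Thus $M$ is a minimal variety, and $Z$ is the count described in the introduction.

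Let $\gamma_i$ be the squared cosines of the principal angles between $S(x)$ and $S(y)$. Then
$$\tr(P_xP_y)=\tfrac12\Big(\sum\gamma_i\Big)^2+\tfrac12\sum\gamma_i^2+O(1).$$
At most $p$ of the $\gamma_i$ differ from one. Consequently
\begin{equation}\label{tsym}
t=\tfrac12\big(\mu^2-\kappa(S(x),S(y))^2\big)+O(p).
\end{equation}
In this case we set $\tau=\frac12(\mu^2-\mu^4/n^2)$.

\subsection{Angles under the weighted measures}
In both cases, with $J$ as in Theorem \ref{criterion},
$$\frac{rn}2\le D\le n^2,\qquad \tau\le D,\qquad \tau\asymp\mu p,\qquad J\le C\frac{n^2}{\mu^2}\log(2\mu).$$
Let $S(x)$ denote the kernel of $x$, the kernel of $x^T$, or the multiple eigenspace. The group $O(n)$ acts on $M$ on the right, on the left, or by conjugation, respectively. In each case the action is isometric and the map $x\mapsto S(x)$ is equivariant.

\begin{lemma}\label{angles}
If $\mu$ exceeds an absolute constant, then for all $j<J$
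$$\bP_j\left\{\Big|\kappa(S(x),S(y))-\frac{\mu^2}n\Big|>Cp\,\frac{\log^2\mu}\mu\right\}\le n^{-7}.$$
\end{lemma}

\begin{proof}
First let $S$ be fixed and $S'$ uniformly random. Passing to orthogonal complements does not change $\kappa(S,S')-(\dim S)^2/n$, so for this estimate we may assume that the dimension is $p$. Writing $S'=gS$, the function $\sqrt\kappa$ is $1$-Lipschitz in $g\in SO(n)$, and its square has mean $p^2/n$.

A $1$-Lipschitz function on $SO(n)$ deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/C}$ \cite[Ch.~5]{Mec}. Hence, for $\Lambda\ge1$, the event
$$B=\left\{\Big|\kappa(S,S')-\frac{\mu^2}n\Big|>Cp\left(\frac{\sqrt\Lambda}n+\frac\Lambda{np}\right)\right\}$$
has probability at most $e^{-\Lambda}$. We now transfer this bound to $\bP_j$, taking $S=S(x)$ and $S'=S(y)$.

\emph{The case $\mu\ge\sqrt n$.} By Lemma \ref{mono} the density of $\bP_j$ is at most $1/m_j\le N^j\le n^{2J}$. Taking $\Lambda=C(n/\mu)^2\log^2n$ gives $\bP_j(B)\le n^{-7}$. With this choice
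$$\frac{\sqrt\Lambda}n+\frac\Lambda{np}\le C\frac{\log^2\mu}\mu,$$
as one checks separately for $p=\mu$ and for $\mu>n/2$.

\emph{The case $\mu<\sqrt n$.} Now $p=\mu$ and $D\ge n^2/4$. By Lemma \ref{mono} and the symmetry $M=-M$, the average over $y\in M$ of $e^{\lambda\langle v,y\rangle}$ is at most $e^{\lambda^2/(2D)}$ whenever $\|v\|\le1$. Apply this to the functionals $y\mapsto a^Tyb$, with $a,b$ in a $1/4$-net of $S^{n-1}$ of size at most $9^n$. We find that
$$\mathcal G=\{y\in M:\|y\|_{\rm op}\le14/\sqrt n\}$$
has a complement of uniform measure at most $e^{-n}$.

Lemma \ref{mono} also gives $\Theta_j\ge(1-c/N)^j\ge\mu^{-C}$ for $j<J$. Using its first assertion once more, we obtain
\begin{equation}\label{marg}
\bP_j\{y\notin\mathcal G\}=\bP_j\{x\notin\mathcal G\}\le e^{-n}s_j/m_j\le\mu^Ce^{-n}.
\end{equation}

We next resample $S(y)$ by a perturbation of small rank. Let $S'$ be a uniformly random $\mu$-plane independent of $(x,y)$. Choose, measurably in $(S(y),S')$, an orthogonal map $R$ which sends $S(y)$ to $S'$ and is the identity on $(S(y)+S')^\perp$. Let $y'=R\cdot y$. By equivariance, $y'$ is uniform on $M$, it is independent of $x$, and $S(y')=S'$.

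The matrix $y'-y$ has rank at most $4\mu$ and operator norm at most $2\|y\|_{\rm op}$. So for $x,y\in\mathcal G$ we have $|\langle x,y'\rangle|\le|\rho|+C\mu/n$. The set $\mathcal G$ is invariant, and $S'$ is independent of $(x,y)$. Computing with $(x,y')$ in place of $(x,y)$, we get for $j\ge1$
$$\bE[\rho^{2j}1_B1_{\mathcal G\times\mathcal G}]\le e^{-\Lambda}\,\bE(|\rho|+C\mu/n)^{2j}\le e^{-\Lambda}\big(m_j^{1/(2j)}+C\mu/n\big)^{2j}.$$
Since $j\le N$, Lemma \ref{mono} gives $m_j^{1/(2j)}\ge\sqrt j/(Cn)$. Therefore
$$\bP_j(B\cap(\mathcal G\times\mathcal G))\le\exp(C\mu\sqrt j-\Lambda),$$
and this also holds for $j=0$.

We have $\mu\sqrt J\le Cn\sqrt{\log\mu}$. Taking $\Lambda$ to be a large multiple of $n\sqrt{\log\mu}$ and using \eqref{marg}, we obtain $\bP_j(B)\le n^{-7}$. For this choice $\sqrt\Lambda/n+\Lambda/(np)\le C\sqrt{\log\mu}/\mu$.
\end{proof}

\begin{thm}\label{growing}
For both families,
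$$\frac{\Var Z}{(\EE Z)^2}\le\frac{C\log^2(2\mu)}{\sqrt{\mu p}}.$$
\end{thm}

\begin{proof}
For bounded $\mu$ this follows from Theorem \ref{universal}. For large $\mu$, combine Lemma \ref{angles} with \eqref{tsq} or \eqref{tsym}. Outside an event of $\bP_j$-probability $2n^{-7}\le D^{-3}$, we have $|t-\tau|\le Cp\log^2\mu$. Since $\tau\asymp\mu p$, Theorem \ref{criterion} applies with $\e=C\mu^{-1}\log^2\mu$.
\end{proof}

\section{Asymptotic analysis for bounded corank}\label{sec:fixed}

For fixed $\mu$ the quantity $t$ stays bounded, and Theorem \ref{criterion} does not apply. We use instead the Gaussian form of monotonicity together with \eqref{jac}. In this section $M=\Si^\mu$, $c=\mu^2$, $n>2\mu$, and constants may depend on $\mu$.

Write $W=\{\sum_i\xi_iQ_i\}$, where $Q_0,\dots,Q_c$ are independent standard Gaussian matrices. For $|z|<1$ let $\varphi_z(X,Y)$ be the joint density of two standard Gaussian matrices whose corresponding entries have correlation $z$. Put
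$$f(z)=\frac{\int_{\cC\times\cC}\varphi_z}{\int_{\cC\times\cC}\varphi_0}.$$
Let $\bE^z$ be the expectation for the probability measure on $\cC\times\cC$ with density proportional to $\varphi_z$. Finally set
$$H=\frac{\|P_XY\|}{\sqrt{1-z^2}},\qquad H'=\frac{\|P_YX\|}{\sqrt{1-z^2}}.$$

We apply the Kac--Rice formula for transverse intersections \cite{Ste} to the map $\xi\mapsto\sum\xi_iQ_i$ on $S^c$. Consider two points of $S^c$ with scalar product $z$ and images $X,Y\in\cC$. The derivatives along the great circle joining them have normal components of lengths $H$ and $H'$. The derivatives in the other $c-1$ directions are the same at both points, and they are standard Gaussian matrices independent of $(X,Y)$. Consequently
\begin{equation}\label{KR}
\frac{\EE Z(Z-1)}{(\EE Z)^2}=\int_{-1}^1f(z)\,\frac{\bE^z[HH'\Phi']}{(\EE\chi_c)^2}\,\nu(dz).
\end{equation}
Here $\nu$ is the probability measure with density proportional to $(1-z^2)^{c/2-1}$. The factor $\Phi'$ is $\Phi_{c-1}$ evaluated at the squared principal cosines between $N_X\cap Y^\perp$ and $N_Y\cap X^\perp$, with $\Phi_0=1$. By Lemma \ref{det},
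\begin{equation}\label{phip}
\Phi'\le1+C\tr(P_XP_Y)\le1+C\kappa(\ker X,\ker Y)\le C.
\end{equation}

\begin{lemma}
The function $g(z)=(1-z^2)^{c/2}f(z)$ satisfies $g(0)=1$ and
\begin{equation}\label{huisken}
g'(z)=-\frac z{1-z^2}\,g(z)\,\bE^zH'^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=z/\sqrt{1-z^2}$ and rescale $Y$ by $\sqrt{1-z^2}$. Then $g(z)$ is a constant multiple of
$$\int_{\cC}e^{-\|X\|^2/2}F_X(\lambda)\,dX,\qquad F_X(\lambda)=\int_{\cC}e^{-\|Y-\lambda X\|^2/2}dY.$$
The cone $\cC$ is minimal, and the cutoff argument used for \eqref{stat} applies to it. So the tangential divergence of the field $Y\mapsto e^{-\|Y-\lambda X\|^2/2}X$ integrates to zero. This removes the tangential part of $X$ from the derivative of $F_X$. Since $P_YY=0$, what remains is
$$F_X'(\lambda)=-\lambda\int_{\cC}\|P_YX\|^2e^{-\|Y-\lambda X\|^2/2}dY.$$
The claim follows from $d\lambda/dz=(1-z^2)^{-3/2}$.
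\end{proof}

\begin{lemma}\label{bulk}
Fix $0<z_0<1$. As $n\to\infty$, uniformly in $|z|\le z_0$,
$$\bE^zH'^2\to c,\qquad \bE^z[HH'\Phi']\le(\EE\chi_c)^2+o(1).$$
\end{lemma}

\begin{proof}
Use \eqref{jac} for both $X$ and $Y$. Let $S,S'$ be their kernels, and let $\gamma\in[0,1]^\mu$ be the squared cosines of the principal angles between them. The Gaussian density of $(X|_S,Y|_{S'})$ at zero is proportional to $\prod_i(1-z^2\gamma_i)^{-n/2}$.

Condition the Gaussian pair on $X|_S=Y|_{S'}=0$. The restrictions $X_0,Y_0$ to $(S+S')^\perp$ are standard Gaussian $n\times(n-2\mu)$ matrices with correlation $z$. They are independent of the $n\times\mu$ matrices
$$X_1=X|_{(S+S')\cap S^\perp},\qquad Y_1=Y|_{(S+S')\cap S'^\perp}.$$
In principal bases, the rows of $(X_1,Y_1)$ are independent, with a common covariance that is continuous in $(z,\gamma)$. At $\gamma=0$ all their entries are independent with variance $1-z^2$. Moreover $Y|_S=Y_1\operatorname{diag}(\sqrt{1-\gamma_i})$, and similarly for $X|_{S'}$.

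Let $E,E'$ be the orthogonal complements of the column spaces of $X_0,Y_0$. They have dimension $2\mu$. Let $\Pi,\Pi'$ be their projections and $\gamma'$ their squared principal cosines. The two Jacobians \eqref{jac} have product $w_0w_1$, where
$$w_0=\big(\det X_0^TX_0\,\det Y_0^TY_0\big)^{\mu/2},\qquad w_1=\big(\det X_1^T\Pi X_1\,\det Y_1^T\Pi'Y_1\big)^{\mu/2}.$$

The space $\ker X^T$ is the orthogonal complement in $E$ of the columns of $\Pi X_1$, and similarly for $Y$. Hence $w_1$, $H$ and $H'$ are determined by $z$, $\gamma$ and the four blocks
$$\Pi X_1,\qquad \Pi Y_1,\qquad \Pi'X_1,\qquad \Pi'Y_1.$$
Given $(S,S',X_0,Y_0)$, these form a Gaussian vector of fixed dimension. Its covariance, in principal bases, is a continuous function of $(z,\gamma,\gamma')$ that does not depend on $n$.

For $\psi\in\{1,H'^2,HH'\}$ let $\Psi_\psi(z,\gamma,\gamma')$ be the conditional expectation of $w_1\psi$. These functions are bounded for $|z|\le z_0$ and continuous at the points $(z,0,0)$. At such points the four blocks are independent. The weight $w_1$ involves only $\Pi X_1$ and $\Pi'Y_1$. Given these two blocks, $H$ and $H'$ are independent $\chi_c$ variables. So at $(z,0,0)$
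$$\Psi_1>0,\qquad \Psi_{H'^2}=c\,\Psi_1,\qquad \Psi_{HH'}=(\EE\chi_c)^2\,\Psi_1.$$

We have $\bE^z\psi=\widehat\EE\Psi_\psi/\widehat\EE\Psi_1$. Under $\widehat\EE$, the uniform law of $(S,S')$ is reweighted by $\prod(1-z^2\gamma_i)^{-n/2}$. Independently, the Gaussian law of $(X_0,Y_0)$ is reweighted by $w_0$. In view of \eqref{phip}, it remains to prove that $\gamma$ and $\gamma'$ tend to zero in $\widehat\EE$-probability, uniformly in $|z|\le z_0$.

\emph{The angles $\gamma$.} Before reweighting, their density is proportional to
$$\prod_i\gamma_i^{-1/2}(1-\gamma_i)^{(n-2\mu-1)/2}\prod_{i<k}|\gamma_i-\gamma_k|,$$
with a normalizing factor at most $n^C$; see \cite{Jam}. The weight is at least one, and
$$\frac{1-\gamma_i}{1-z^2\gamma_i}\le1-(1-z_0^2)\gamma_i.$$
So for each $\eta>0$ the event $\max\gamma_i>\eta$ has exponentially small probability after reweighting.

\emph{The angles $\gamma'$.} The function $\det(X_0^TX_0)^{\mu/2}$ is even, so its Hermite expansion gives $\EE w_0\ge(\EE\det(X_0^TX_0)^{\mu/2})^2$. By Cauchy--Schwarz,
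$$\frac{\EE w_0^2}{(\EE w_0)^2}\le\prod_{i=2\mu+1}^n\frac{\EE\chi_i^{4\mu}}{(\EE\chi_i^\mu)^4}\le\prod_{i\le n}\left(1+\frac Ci\right)\le n^C.$$
It therefore suffices to show that $\max\gamma'_i>\eta$ has exponentially small probability before reweighting.

Let $u$ belong to an orthonormal basis of $E$ chosen as a function of $X_0$. Given $X_0$, the vector $e=Y_0^Tu$ is centered Gaussian with covariance $(1-z^2)I$. It is independent of $\widehat Y=(I-uu^T)Y_0$.

Fix a small $\delta>0$ and put $k=\lfloor\delta n\rfloor$. Let $e_k$ be the projection of $e$ onto the span of the right singular vectors of $\widehat Y$ with the $k$ smallest singular values. Testing with $v=e_k/\|e_k\|^2$ gives
$$\|\Pi'u\|^2=\min_v\big((1-\langle e,v\rangle)^2+\|\widehat Yv\|^2\big)\le\frac{\sigma_k(Y_0)^2}{\|e_k\|^2},$$
where $\sigma_k$ denotes the $k$-th smallest singular value.

Outside an event of exponentially small probability, $\|e_k\|^2\ge(1-z_0^2)k/2$. Likewise $\sigma_k(Y_0)\le C\delta\sqrt n$, by the quarter circle law and Gaussian concentration for the $1$-Lipschitz function $\sigma_k$. On the remaining event $\|\Pi'u\|^2\le C\delta/(1-z_0^2)$. Summing over the $2\mu$ basis vectors bounds $\sum\gamma'_i$. Choosing $\delta$ small in terms of $\eta$ finishes the proof.
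\end{proof}

\begin{thm}\label{fixed}
For each fixed $\mu$, we have $\Var Z_{n,\mu}/(\EE Z_{n,\mu})^2\to0$ as $n\to\infty$.
\end{thm}

\begin{proof}
Fix $1/2<z_0<1$. By \eqref{huisken} and Lemma \ref{bulk}, $g(z)\to(1-z^2)^{c/2}$ uniformly on $|z|\le z_0$. Hence $f\to1$ there, and this interval contributes at most $1+o(1)$ to \eqref{KR}.

The integrand in \eqref{KR} is even in $z$. By symmetry $\bE^z[HH']\le\bE^zH'^2$, and $\Phi'\le C$. Using \eqref{huisken} again, the range $|z|>z_0$ contributes at most
$$C\int_{z_0}^1\frac{g(z)\,\bE^zH'^2}{1-z^2}\,dz\le\frac{C\,g(z_0)}{z_0}\le C(1-z_0^2)^{c/2}+o(1).$$
Let $n\to\infty$ and then $z_0\to1$. We obtain $\limsup\EE Z(Z-1)/(\EE Z)^2\le1$. Since $\EE Z\to\infty$ by \eqref{sqrt}, the theorem follows.
\end{proof}

Given $\e>0$, Theorem \ref{growing} provides $\mu_0$ such that the relative variance of $Z_{n,\mu}$ is below $\e$ whenever $\mu_0<\mu<n$. Theorem \ref{fixed} handles the finitely many $\mu\le\mu_0$ once $n$ is large. This proves the uniform limit stated in the introduction.

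\end{document}
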